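# Caching Arbitrarily Overlapping Contents over a Gaussian Broadcast Channel: The Exact Worst-Case Power for Decentralized Uncoded Placement and Integer Library-to-File Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server delivers files to cache-equipped users over a Gaussian broadcast channel (BC). The files consist of independent subfiles and overlap in an arbitrary pattern. Each file has rate at most $R$, and the library has rate $mR$. For integer $m$ and decentralized uncoded placement, we show that the worst overlap pattern needs exactly the peak power of $m$ independent files. This holds for all numbers of users, channel gains and cache capacities.

The same code determines the optimal peak rate of coded caching with multiple requests under decentralized uncoded placement, whenever the number of requests per user divides the number of items. A second code gives the exact answer when each user requests at least half of the items, and the remaining cases are determined within a factor $33/32$. For centralized uncoded placement with multiple requests on a shared link, we obtain the exact trade-off for $m\le2$ and, for integer $m$, at small caches and in the limit of many users.

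## I. Introduction

Content stored at the users before their requests are known allows one coded transmission to serve several of them [1], [2]. For independent files and uncoded placement, the optimal rate over a shared link is known [3], [4]. Yu, Maddah-Ali and Avestimehr [3] showed that transmissions need to be designed for only one *leader* per requested file. Mohammadi Amiri and Gündüz [5] combined this idea with superposition coding to save power on a Gaussian BC.

Less is known when files overlap. Gray–Wyner compression of correlated sources produces subfiles that belong to several files [6]. Yang and Gündüz [7] studied libraries in which the size of a subfile depends only on the number of files containing it. Yang, Hassanzadeh, Gündüz and Erkip [8] bounded the power needed to deliver such libraries. These schemes divide the requests into rounds, with one subfile per user in each round, and try to keep the number of leaders in a round small. Wan, Tuninetti, Ji and Caire [9] coded across rounds, and proved optimality under uncoded placement in several cases of this symmetric model.

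Without symmetry, one meets caching with multiple requests, where each user asks for any $L$ of $A$ items. Round-based delivery is within constant factors of optimal, namely 18 in [10] and 11 in [11]. Exact rates for small instances appear in [9], [12]. When the users' requests must overlap, the optimal peak rate under uncoded placement has, to our knowledge, remained open, even for decentralized placement.

In this paper, we allow arbitrary subfile sizes in the model of [8], and ask how much saving the overlaps guarantee. For decentralized uncoded placement and integer $m$, a library whose total size is $m$ files is never harder to deliver than $m$ independent files. This is so even if all users request different files and no $m$ of these files cover the library. For multiple requests with $L\mid A$, the optimal decentralized uncoded rate is therefore

$$L\,\frac{1-p}{p}\left(1-(1-p)^{\min\{K,\,A/L\}}\right)$$

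items, where $K$ is the number of users and $p$ is the fraction of the library that each of them caches.

Our code has neither rounds nor leaders. It aligns interference in the kernel of a map between tensor powers. It builds on the subspace view of index coding [14] and on the generic-coefficient argument of network coding [15]. The lower bound is the standard one of [3], [4], [13]; the contribution is to achieve it.

*Notations:* We write $[K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. For a set $\mathcal T$, the sets $\mathcal T+k$ and $\mathcal T-k$ are obtained by adding and removing $k$. We take $\binom ab=0$ unless $0\le b\le a$. The field $\mathbb F$ is a sufficiently large finite field of characteristic two.

## II. System Model

The server holds independent uniform subfiles $\overline W_{\mathcal S}$ of $nR_{\mathcal S}$ bits, for $\emptyset\ne\mathcal S\subseteq[N]$, where $n$ is the blocklength. File $i$ is $W_i=\{\overline W_{\mathcal S}:i\in\mathcal S\}$. For $m\ge1$, we call this an **$(R,m)$-library** if

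$$\sum_{\mathcal S\ni i}R_{\mathcal S}\le R\quad\text{for all } i,\qquad \sum_{\mathcal S}R_{\mathcal S}=mR .$$

The **multiple-request library** $\mathcal L(A,L)$ has $A$ subfiles of rate $R/L$, and one file for every set of $L$ subfiles. Here $m=A/L$. The library $\mathcal L(m,1)$ consists of $m$ independent files.

Each of $K$ users has a cache of $nM$ bits. Put

$$p\triangleq \frac{M}{mR}\in(0,1),\qquad q\triangleq1-p .$$

Placement is *uncoded* throughout: each cache stores a set of library bits. It is *decentralized* if these sets are drawn independently from a common distribution, as in [3]. Two placements are used below.

- In the *uniform decentralized placement* [2], each user stores a uniformly random fraction $p$ of every subfile.
- In the *centralized placement with parameter* $t\in\{0,\dots,K\}$ [1], every subfile is split into $\binom Kt$ equal parts, one stored by each set of $t$ users.

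User $k$ then requests $W_{d_k}$, and $\mathbf d=(d_1,\dots,d_K)$ becomes public. The server sends an arbitrary function of the library, the placement and $\mathbf d$, with average power at most $P$. User $k$ receives this input multiplied by $h_k$, in unit-variance Gaussian noise, where $0<h_1^2\le\dots\le h_K^2$.

**Definition 1.** Power $P$ *suffices* for $\mathbf d$ if all users can recover their files with error probability tending to zero as $n\to\infty$, averaged over the placement. The *peak power* of a placement is the infimum of the powers that suffice for every $\mathbf d$. Its infimum over decentralized placements is $P^*_{\rm dec}(M)$.

We also consider an error-free shared link in place of the BC. There, $r^*_{\rm dec}(M)$ and $r^*_{\rm cen}(M)$ denote the minimum peak rates over decentralized placements and over all uncoded placements, respectively.

**Proposition 1** (Bergmans [17]). *Consider independent messages for users $1,\dots,K$, and let $r_k$ be the total rate of the first $k$ messages. With $h_{K+1}^{-2}\triangleq0$, the infimum of the powers allowing reliable transmission is*

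$$\Phi(\mathbf r)\triangleq\sum_{k=1}^K\left(h_k^{-2}-h_{k+1}^{-2}\right)\left(2^{2r_k}-1\right).$$

*It is achieved by superposition coding, under which user $k$ decodes messages $1,\dots,k$.*

The function $\Phi$ is convex, and nondecreasing in each $r_k$. For the shared link, the arguments below apply with $r_K$ in place of $\Phi(\mathbf r)$, and with the users in any order.

## III. Main Results

Let $\theta_j\triangleq\min\{1,(m-j+1)^+\}$, and define

$$r_k^{\rm dec}\triangleq R\sum_{j=1}^k\theta_j\,q^j,\qquad r_k^{(t)}\triangleq R\sum_{j=1}^k\theta_j\,\frac{\binom{K-j}t}{\binom Kt}.$$

### A. Lower Bound

**Theorem 1.** *For the library $\mathcal L(A,L)$:*

1. *$P^*_{\rm dec}(M)\ge\Phi(\mathbf r^{\rm dec})$ and $r^*_{\rm dec}(M)\ge r_K^{\rm dec}$.*
2. *The centralized placement with parameter $t$ has peak power at least $\Phi(\mathbf r^{(t)})$.*
3. *$r^*_{\rm cen}(M)\ge r_K^{(Kp)}$, where $r_K^{(t)}$ is interpolated linearly between integers $t$.*

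*Proof.* Fix a placement and a demand. Let $V_k$ be the bits of $W_{d_k}$ that lie in none of $W_{d_1},\dots,W_{d_{k-1}}$ and in none of the caches $1,\dots,k$. Fix all other bits to values that do not increase the error probability.

The cache of user $j$ is then a function of $V_1,\dots,V_{j-1}$. By degrading its output, user $k$ can imitate users $1,\dots,k$ in turn, and so decode $V_k$ without any cache. Proposition 1 gives

$$\Phi(\mathbf r)\le P+o(1),\qquad r_k=(|V_1|+\dots+|V_k|)/n. \tag{1}$$

For a random placement, Markov's inequality shows that (1) holds with probability $1-o(1)$.

Order the $A$ subfiles uniformly at random and cut the list into blocks of $L$. Let user $j$ request a file containing the $j$-th block, if there is one. Then $\mathbb E|V_j|=nR\theta_j\beta_j$, where $\beta_j$ is the probability that a uniformly chosen library bit is in none of the first $j$ caches. By convexity, we may replace $\mathbf r$ in (1) by its mean.

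If each cache stores bit $b$ independently with probability $p_b$, then $\beta_j=\mathbb E(1-p_b)^j\ge q^j$. This proves part 1. In part 2, $\beta_j=\binom{K-j}t/\binom Kt$.

For part 3, order the users at random as well. Then $\beta_j=\mathbb E\binom{K-\tau}j/\binom Kj$, where $\tau$ is the number of caches storing the bit. The function $\binom{K-t}j/\binom Kj=\binom{K-j}t/\binom Kt$ is convex and nonincreasing in $t$, and $\mathbb E\tau\le Kp$. ∎

### B. Upper Bounds

The following theorem is our main result.

**Theorem 2.** *For every $(R,m)$-library, the uniform decentralized placement has peak power at most $\Phi(\hat{\mathbf r})$, and peak shared-link rate at most $\hat r_K$, where*

$$\hat r_k\triangleq R\,\frac qp\left(1-q^{\min\{k,m\}}\right).$$

*For integer $m$, we have $\hat{\mathbf r}=\mathbf r^{\rm dec}$.*

**Theorem 3.** *Consider any $(R,m)$-library and the centralized placement with parameter $t$.*

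1. *If $m\le2$, the peak power is at most $\Phi(\mathbf r^{(t)})$. With the uniform decentralized placement instead, it is at most $\Phi(\mathbf r^{\rm dec})$.*
2. *If $m$ is an integer, any power above $\Phi(\mathbf r^{(t)})$ suffices for every demand in which each requested subfile is requested by more than $t$ users.*
3. *If $m$ is an integer and $t\le1$, the peak shared-link rate is at most $r_K^{(t)}$.*

*Parts 1 and 2 also hold on the shared link, with $r_K$ in place of $\Phi(\mathbf r)$.*

Both theorems are proved in Section IV.

### C. Exact Trade-offs

**Corollary 1** (worst overlap pattern). *Let $m=A/L$. If $m$ is an integer or $m\le2$, then for all $K$, gains and $M$,*

$$\max_{(R,m)\text{-libraries}}P^*_{\rm dec}(M)=\Phi(\mathbf r^{\rm dec}),$$

*and $\mathcal L(A,L)$ attains the maximum. Otherwise, the supremum lies between $\Phi(\mathbf r^{\rm dec})$ and $\Phi(\tfrac{33}{32}\mathbf r^{\rm dec})$.*

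**Corollary 2** (multiple requests). *For $\mathcal L(A,L)$ on the shared link:*

1. *If $L\mid A$ or $A\le2L$, then $r^*_{\rm dec}(M)=r_K^{\rm dec}$. In every case, $r_K^{\rm dec}\le r^*_{\rm dec}(M)\le\tfrac{33}{32}r_K^{\rm dec}$.*
2. *If $A\le2L$, or if $L\mid A$ and $p\le1/K$, then $r^*_{\rm cen}(M)=r_K^{(Kp)}$.*
3. *If $L\mid A$, then $\lim_{K\to\infty}r^*_{\rm cen}(M)=R\frac qp\left(1-q^{A/L}\right)$.*

*Proof of both corollaries.* The equalities follow from Theorems 1–3, with memory sharing between adjacent values of $t$. The limit follows from $r_K^{(Kp)}\le r^*_{\rm cen}\le r^*_{\rm dec}$, since $\binom{K-j}t/\binom Kt\to q^j$ when $t/K\to p$.

It remains to compare $\hat{\mathbf r}$ with $\mathbf r^{\rm dec}$ when $a\triangleq\lfloor m\rfloor\ge2$. They agree for $k\le a$. For $k>a$, the value $r_k^{\rm dec}$ is obtained from $\hat r_k$ by replacing $q^m$ with the linear interpolation of $q^a$ and $q^{a+1}$. With $\lambda=\ln(1/q)$, the interpolation error is at most $\lambda^2q^a/8$. Since $e^x-1\ge x^2$ for $x\ge0$,

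$$\frac{\hat r_k}{r_k^{\rm dec}}\le1+\frac{\lambda^2q^a}{8(1-q^a)}\le1+\frac1{8a^2}\le\frac{33}{32}.\qquad∎$$

Theorem 3 also settles typical demands under centralized placement. Fix $A$ and $L\mid A$, let $t/K\le p_0<L/A$ for a fixed $p_0$, and draw the demands from $\mathcal L(A,L)$ independently and uniformly. With probability $1-e^{-\Omega(K)}$, every subfile is requested by more than $t$ users, and some $m$ users have disjoint requests. For each such demand, the minimum shared-link rate under this placement is exactly $r_K^{(t)}$. The converse is (1), with those $m$ users placed first.

The hypothesis in part 1 of Corollary 2 cannot simply be dropped. The following is proved in Section V.

**Proposition 2.** *For $\mathcal L(5,2)$, $K=10$ and all sufficiently small $p$, the peak shared-link rate of the uniform decentralized placement is strictly larger than $r_K^{\rm dec}$.*

## IV. Cache-Aided Alignment and Superposition Coding

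### A. Motivating Example

Take $\mathcal L(6,2)$ and $K=15$ users, one requesting each pair of subfiles. Any round that gives each user one of its subfiles involves at least five different subfiles, although $m=3$.

Let each subfile have 62 symbols: two stored nowhere, and four stored at each user alone. Three users with disjoint requests give the lower bound $2(58+54+50)=324$ symbols.

Let $Y$ be the 30-dimensional space with a basis vector $y_{k,e}$ for each user $k$ and each subfile $e$ that it requests. Let $\psi_e=\sum_k y_{k,e}$, and let $\Psi$ be the span of these six vectors. The server sends one vector of

$$\mathcal G=\Psi\otimes Y+Y\otimes\Psi,\qquad\dim\mathcal G=30^2-24^2=324 .$$

User $k$ reads only the coordinates in which its own index occurs. There are $30^2-28^2=116$ of them, exactly the number of symbols it lacks.

Let $e$ be a subfile requested by user $k$. Its four symbols stored at user $v$ could be sent along the vectors $\psi_e\otimes y_{v,e'}$ and $y_{v,e'}\otimes\psi_e$. Its two uncached symbols could be sent along the vectors $\psi_e\otimes y_{k,e'}$. With these directions, user $k$ decodes, and no user sees a symbol that it neither stores nor wants.

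The last choice depends on $k$. A generic combination of the different users' choices serves all of them at once.

### B. Proposed Scheme

We now prove Theorem 2.

#### 1) Placement Phase

Under the uniform decentralized placement, the fraction of a subfile stored at exactly the users in $\mathcal T$ converges in probability to $p^{|\mathcal T|}q^{K-|\mathcal T|}$. Deviations from these sizes involve $o(n)$ bits, which are sent uncoded to all users.

We next make the subfile sizes equal. Fix a large integer $L$. From each subfile, cut $\lfloor LR_{\mathcal S}/R\rfloor$ *atoms* of rate $R/L$, taking the same proportion from every cached part. What remains has total rate at most $2^NR/L$ and is sent uncoded to all users. Its cost vanishes as $L\to\infty$.

Given the demand, discard the atoms that nobody requests. If fewer than $L$ atoms remain, add all-zero atoms to reach $L$. Then enlarge each user's request to exactly $L$ atoms.

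We now have $A$ atoms, with $1\le\mu\triangleq A/L\le m$. User $k$ requests a set $\mathcal D_k$ of $L$ atoms, and atom $e$ is requested by a nonempty set $\mathcal K_e$ of users. A symbol has *type* $(e,\mathcal T)$ if it belongs to atom $e$ and is stored at exactly the users in $\mathcal T$. User $k$ *lacks* this symbol if $e\in\mathcal D_k$ and $k\notin\mathcal T$.

#### 2) Delivery Phase

The first lemma allows us to check decodability one user at a time.

**Lemma 1.** *Let $\mathcal I_1,\dots,\mathcal I_K$ be subspaces of an $\mathbb F$-space $\mathcal G$. Call a vector of $\mathcal G$ admissible for type $(e,\mathcal T)$ if it lies in $\mathcal I_v$ for every $v\notin\mathcal T\cup\mathcal K_e$.*

*Suppose that, for each $k$ separately, the symbols that user $k$ lacks can be given admissible vectors that are linearly independent modulo $\mathcal I_k$. Suppose also that $|\mathbb F|$ exceeds $K$ times the number of symbols. Then there is a list of coded symbols such that each user $k$ decodes from its cache and the first*

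$$\dim\mathcal G/(\mathcal I_1\cap\dots\cap\mathcal I_k)$$

*entries of the list.*

*Proof.* For each symbol $w_s$, write an admissible vector $g_s$ with indeterminate coefficients in a basis of its admissible subspace. For each $k$, the hypothesis gives a minor that is a nonzero polynomial in these coefficients, and whose nonvanishing ensures independence modulo $\mathcal I_k$. The product of the $K$ minors has degree less than $|\mathbb F|$. Some assignment therefore makes all of them nonzero.

Let $X=\sum_sw_sg_s$. User $k$ subtracts its cached symbols from $X$ modulo $\mathcal I_k$. The symbols that it neither stores nor requests vanish in this quotient. The remaining symbols have independent vectors and can be recovered.

Finally, list linear functionals of $X$ so that, for every $k$, an initial segment is a basis of the functionals vanishing on $\mathcal I_1\cap\dots\cap\mathcal I_k$. ∎

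*i) The signal space.* Let $Y$ have basis $\{y_{k,e}:k\in[K],\,e\in\mathcal D_k\}$. For $\mathcal B\subseteq[K]$, let $Y(\mathcal B)$ be spanned by the $y_{k,e}$ with $k\in\mathcal B$. Write $Y_k=Y(\{k\})$ and $Y_{-k}=Y([K]-k)$. Define

$$\psi_e=\sum_{k\in\mathcal K_e}y_{k,e},\qquad\Psi=\operatorname{span}\{\psi_e: e\in[A]\},\qquad\Psi_k=\operatorname{span}\{\psi_e:e\in\mathcal D_k\}.$$

The $\psi_e$ have disjoint nonempty supports, so $\dim\Psi=\mu L$. For $j\ge1$, put

$$\mathcal G_j=\ker\left(Y^{\otimes j}\to(Y/\Psi)^{\otimes j}\right),\qquad\mathcal I_{k,j}=\mathcal G_j\cap Y_{-k}^{\otimes j}.$$

We have $\dim\mathcal G_j=L^j\left(K^j-(K-\mu)^j\right)$. Moreover, $\mathcal G_j/(\mathcal I_{1,j}\cap\dots\cap\mathcal I_{k,j})$ embeds in $Y^{\otimes j}/Y([K]\setminus[k])^{\otimes j}$. Hence

$$\dim\mathcal G_j/(\mathcal I_{1,j}\cap\dots\cap\mathcal I_{k,j})\le L^j\left(K^j-(K-\min\{k,\mu\})^j\right). \tag{2}$$

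*ii) Directions for one user.* Fix $k$. Projection maps $\Psi_k$ bijectively onto $Y_k$, so $Y=Y_{-k}\oplus\Psi_k$. Splitting according to the first factor that lies in $\Psi_k$ gives

$$Y^{\otimes j}=Y_{-k}^{\otimes j}\ \oplus\ \bigoplus_{i=0}^{j-1}Y_{-k}^{\otimes i}\otimes\Psi_k\otimes Y^{\otimes(j-1-i)}. \tag{3}$$

Take any basis tensor $y_{k_1,e_1}\otimes\dots\otimes y_{k_j,e_j}$ in which user $k$ occurs. Replace its first factor of the form $y_{k,e}$ by $\psi_e$. The resulting vectors lie in $\mathcal G_j$, and by (3) they are independent modulo $\mathcal I_{k,j}$.

Let $\mathcal T=\{k_1,\dots,k_j\}-k$. The vector just constructed lies in $Y(\mathcal T\cup\mathcal K_e)^{\otimes j}$, because $k\in\mathcal K_e$. It is thus admissible for type $(e,\mathcal T)$, and we assign it to that type.

Let $\sigma(j,s)$ be the number of surjections from $[j]$ onto $[s]$. Each type $(e,\mathcal T)$ that user $k$ lacks receives exactly

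$$L^{j-1}\,\sigma(j,|\mathcal T|+1) \tag{4}$$

vectors. Indeed, $(k_1,\dots,k_j)$ is any sequence with range $\mathcal T+k$, and each of the $j-1$ unreplaced factors has $L$ choices of atom. The count (4) does not depend on how the requests overlap.

*iii) Matching the placement.* Let each atom have $F$ symbols, with $Fp^{|\mathcal T|}q^{K-|\mathcal T|}+O(1)$ of type $(e,\mathcal T)$. Put $\lambda=\ln(1/q)$. Let $\mathcal G$ be the direct sum, over $j\geq1$, of

$$c_j=\left\lfloor F\,\frac{q^{K+1}}p\cdot\frac{\lambda^j}{L^{j-1}\,j!}\right\rfloor$$

copies of $\mathcal G_j$. Let $\mathcal I_k$ be the corresponding sum of copies of $\mathcal I_{k,j}$. Only finitely many $c_j$ are nonzero.

Recall that $\sum_j\sigma(j,s)\lambda^j/j!=(\exp\lambda-1)^s=(p/q)^s$. By (4) and dominated convergence, as $F\to\infty$, a type with $|\mathcal T|=t$ receives

$$\sum_jc_jL^{j-1}\sigma(j,t+1)=F\,\frac{q^{K+1}}p\left(\frac pq\right)^{t+1}-o(F)=Fp^tq^{K-t}-o(F)$$

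vectors. This number is the same for every user that lacks the type. We send $o(F)$ symbols uncoded to all users, and apply Lemma 1 to the rest.

Write $s=\min\{k,\mu\}$. By (2), the number of coded symbols that user $k$ needs is at most

$$\sum_jc_jL^j\left(K^j-(K-s)^j\right)\le FL\,\frac{q^{K+1}}p\left(q^{-K}-q^{-(K-s)}\right)=FL\,\frac qp\left(1-q^s\right).$$

Since $FL$ symbols correspond to rate $R$ and $\mu\le m$, this is a rate of at most $\hat r_k$.

For fixed $F$ and $L$, repeat the code as $n\to\infty$, and send the successive segments of the list as the messages of Proposition 1. Letting $F\to\infty$ and then $L\to\infty$ proves Theorem 2. ∎

### C. Centralized Placement

We prove Theorem 3, using the same reduction to atoms. The reduction preserves the hypothesis of part 2. We may assume $t<K$, since otherwise nothing needs to be sent.

#### 1) Libraries with $m\le2$

The case $K=1$ is trivial. Choose distinct $a_e\in\mathbb F$ for $e\in[A]$, and let $W_{e,\mathcal T}$ be the part of type $(e,\mathcal T)$. For a polynomial $f$, put

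$$W_{\mathcal T}(f)=\sum_ef(a_e)W_{e,\mathcal T},\qquad g_k(x)=\prod_{e\notin\mathcal D_k}(x-a_e).$$

For $|\mathcal J|=t+1$ and $\deg f<L$, define the message

$$X_{\mathcal J}(f)=\sum_{k\in\mathcal J}W_{\mathcal J-k}(g_kf).$$

From $X_{\mathcal T+k}(f)$ and its cache, user $k$ obtains $\sum_{e\in\mathcal D_k}g_k(a_e)f(a_e)W_{e,\mathcal T}$. As $f$ varies, these sums determine the $L$ requested parts. User 1 needs only the $L\binom{K-1}t$ messages with $1\in\mathcal J$ and $f$ a monomial.

We claim that all messages together have rank at most

$$L\binom{K-1}t+(A-L)\binom{K-2}t. \tag{5}$$

Every combination of messages has the form $\sum_{\mathcal T}W_{\mathcal T}(b_{\mathcal T})$, where $\deg b_{\mathcal T}<A$ and

$$\sum_{k\notin\mathcal U}g_k\,b_{\mathcal U+k}=0\qquad\text{for all }|\mathcal U|=t-1. \tag{6}$$

Indeed, for a single message, the left side is either zero or $2g_ug_vf=0$. These are the classical Koszul relations; related dependencies among scalar messages are used in [3], [16].

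Specializing indeterminates cannot increase the rank of a matrix. To bound the rank, we may therefore replace the $g_k$ by monic polynomials of degree $A-L$ with indeterminate coefficients. Then $g_1$ and $g_2$ are coprime, and the solutions of (6) can be counted as follows.

- Each $b_{\mathcal T}$ with $1,2\notin\mathcal T$ has $A$ coefficients.
- Given these, (6) determines each $b_{\mathcal T}$ with $2\in\mathcal T$ and $1\notin\mathcal T$ modulo $g_1$. This leaves at most $L$ coefficients.
- The $b_{\mathcal T}$ with $1\in\mathcal T$ are then determined by (6).

The rank is thus at most $A\binom{K-2}t+L\binom{K-2}{t-1}$, which equals (5).

Send the messages needed by user 1 in the first layer, and complete them to a spanning set in the second layer. Since $(A-L)/L\le m-1=\theta_2$, this achieves $\mathbf r^{(t)}$. For the decentralized placement, apply the code to each $t$ separately, and use $\sum_t\binom{K-j}tp^tq^{K-t}=q^j$. ∎

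#### 2) Subfiles with more than $t$ requests

We restrict the tensor power to a subspace that is a direct sum of equal pieces, one for each set of $t+1$ users.

For a set $\mathcal U$ of users and $0\le j\le|\mathcal U|$, say that $E\subseteq Y(\mathcal U)$ has *order* $j$ if $Y(\mathcal U)=E\oplus Y(\mathcal B)$ for every $j$-subset $\mathcal B$ of $\mathcal U$. Thus $E$ is a maximum distance separable (MDS) code with one block per user. Write $E(\mathcal T)=E\cap Y(\mathcal T)$. The definition implies the following.

- $\dim E(\mathcal T)=L(|\mathcal T|-j)^+$.
- If $j<|\mathcal U|$, then $E(\mathcal U-k)$ has order $j$ on $\mathcal U-k$.
- If $j\ge1$, deleting block $k$ maps $E$ bijectively onto a space of order $j-1$ on $\mathcal U-k$.

**Lemma 2.** *If $E_j\subseteq Y(\mathcal U)$ has order $j$ for $0\le j<s$, then*

$$\bigotimes_{j<s}E_j=\bigoplus_{\mathcal T\subseteq\mathcal U,\ |\mathcal T|=s}\ \bigotimes_{j<s}E_j(\mathcal T),$$

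*and each summand has dimension $s!\,L^s$.*

*Proof.* The dimensions agree, so it suffices to show that the summands span. We use induction on $|\mathcal U|$. The cases $s=0$ and $|\mathcal U|=s-1$ are trivial.

Fix $k\in\mathcal U$, write $E_j'=E_j(\mathcal U-k)$, and let

$$\mathcal F_i=\bigotimes_{j<i}E_j'\otimes\bigotimes_{j\ge i}E_j,\qquad \mathcal N_i=\bigotimes_{j<i}E'_j\otimes\bigotimes_{j>i}E_j .$$

By induction, $\mathcal F_s$ is spanned by the summands with $k\notin\mathcal T$. Projecting factor $i$ onto $Y_k$ gives $\mathcal F_i/\mathcal F_{i+1}\cong Y_k\otimes\mathcal N_i$. After block $k$ is deleted, the factors of $\mathcal N_i$ have orders $0,\dots,s-2$ on $\mathcal U-k$. Induction therefore gives

$$\mathcal N_i=\bigoplus_{\mathcal T\subseteq\mathcal U-k,\ |\mathcal T|=s-1}\ \bigotimes_{j<i}E_j(\mathcal T)\otimes\bigotimes_{j>i}E_j(\mathcal T+k). \tag{7}$$

Since $|\mathcal T|\ge i$, the space $E_i(\mathcal T+k)$ projects onto $Y_k$. Hence vectors of $\mathcal F_i$ lying in the summands indexed by the sets $\mathcal T+k$ span $\mathcal F_i/\mathcal F_{i+1}$, for every $i$. ∎

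Now suppose that $|\mathcal K_e|>t$ for every $e$. Then $\Psi\cap Y(\mathcal B)=0$ whenever $|\mathcal B|\le t$. For $j\le t$, a generic linear map $Y/\Psi\to\mathbb F^{jL}$ is therefore bijective on every $Y(\mathcal B)$ with $|\mathcal B|=j$. Its kernel in $Y$ is a space $E_j\supseteq\Psi$ of order $j$. Put

$$\mathcal G=\ker\Big(\bigotimes_{j=0}^tE_j\to\bigotimes_{j=0}^t(E_j/\Psi)\Big),\qquad\mathcal I_k=\mathcal G\cap Y_{-k}^{\otimes(t+1)}.$$

Fix $k$, and use (7) with $\mathcal U=[K]$ and $s=t+1$. For each $i$, $\mathcal T$ and $e\in\mathcal D_k$, insert $\psi_e$ as factor $i$ into a basis of the summand indexed by $\mathcal T$. These vectors are admissible for type $(e,\mathcal T)$. Since $E_j=E_j'\oplus\Psi_k$, the splitting used in (3) shows that they are independent modulo $\mathcal I_k$.

Each type receives $(t+1)!\,L^t$ vectors. Apply Lemma 1 with this many symbols per type, so that $(t+1)!\,L^{t+1}\binom Kt$ symbols correspond to rate $R$.

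We have $\dim E_j/\Psi\ge L(K-m-j)^+$ and $\dim E_j([K]\setminus[k])=L(K-k-j)^+$. As in (2), the number of coded symbols that user $k$ needs is at most

$$(t+1)!\,L^{t+1}\left[\binom K{t+1}-\binom{K-\min\{k,m\}}{t+1}\right]=(t+1)!\,L^{t+1}\sum_{j=1}^{\min\{k,m\}}\binom{K-j}t .$$

This is rate $r_k^{(t)}$. ∎

#### 3) Small caches

For $t=0$, send all requested atoms. For $t=1$ and $m\ge K$, use the delivery of [1]. It remains to treat $t=1$ and $m\le K-1$.

Let each part $(e,\{k\})$ have $2L$ symbols. We define a subspace $\mathcal N$ of library values using free symbols: $L+1$ for each atom, and one symbol $z_{ee'}$ for each ordered pair of distinct atoms.

- If $e\notin\mathcal D_k$, part $(e,\{k\})$ lists $z_{ee'}$ and $z_{e'e}$ for all $e'\in\mathcal D_k$.
- If $e\in\mathcal D_k$, it lists the $L+1$ symbols of $e$, and $z_{ee'}$ for all $e'\in\mathcal D_k-e$.

The cache of user $k$ contains every free symbol whose index involves an atom of $\mathcal D_k$, and the atoms of $\mathcal D_k$ contain only such symbols. Thus an element of $\mathcal N$ that vanishes on this cache vanishes on $\mathcal D_k$. It suffices to send the library modulo $\mathcal N$.

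Every atom is requested, so every free symbol occurs, and $\dim\mathcal N=A(A+L)$. The rate is

$$R\,\frac{2LAK-A(A+L)}{2L^2K}=R\left(\mu-\frac{\mu(\mu+1)}{2K}\right).$$

This increases with $\mu$ for $\mu\le K-1$, and equals $r_K^{(1)}$ at $\mu=m$. ∎

## V. A Library for Which the Lower Bound Is Not Tight

We prove Proposition 2. Label the ten users by the pairs $u\subset[5]$ that they request. Let $w_{u,e}$ be the part of subfile $e$ stored only at user $u$. Write $Z_u=(w_{u,e})_e$ and $F_e=(w_{u,e})_u$.

Consider polymatroid rank functions $H$ on the 50 parts that satisfy

$$H(w_{u,e})\le1,\qquad H(F_e\mid Z_u)=0\quad\text{for }e\in u. \tag{8}$$

The chain rule applied to $Z_{12},Z_{34},Z_{45}$ bounds the total rank by $5+3+1=9$. We show that equality is impossible.

Suppose that the total rank is 9. Every such chain is then tight, so $H(Z_u)=5$, and $I(Z_u;Z_v)=2$ for disjoint $u,v$. Each of $Z_{12}$ and $Z_{34}$ determines $w_{12,3}$, $w_{34,1}$ and $w_{34,2}$. The last two already have joint rank 2, so $F_1F_2$ determines $w_{12,3}$. Relabelling shows that $Z_{ab}$ and $F_aF_b$ determine each other.

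Hence any two of the $F_e$ have rank 5, and any four have rank 8. Any three have rank at most $8+8-9=7$, by submodularity. They have rank at least $9-2=7$, because $H(Z_{45}\mid F_1F_2F_3)\le2$, and likewise for other triples.

Next, $H(F_3)\le5+5-7=3$, while $H(F_3)-2=I(F_1F_2;F_3)\ge H(w_{12,3})=1$. So each $F_e$ has rank 3, and $I(F_1;F_2)=1$.

For $e\ge3$, both $F_e$ and $F_1F_2$ determine $w_{12,e}$. Therefore

$$H(w_{12,e}\mid F_1)\le I(F_2;F_e\mid F_1)=5+5-3-7=0,$$

and similarly $H(w_{12,e}\mid F_2)=0$. Thus $I(F_1;F_2)\ge3$, a contradiction.

The polymatroids satisfying (8) form a compact set. Their total rank is therefore at most $9-\delta$, for an absolute constant $\delta>0$.

Now consider a reliable message $X$ of rate $\rho$, measured in subfiles, for a typical realization of the placement. Take entropies conditional on $X$ and on all bits stored at two or more users, and divide them by $pq^9$ subfile lengths. By Fano's inequality, every limit point as $n\to\infty$ satisfies (8). The message and the caches determine the library, so

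$$5-\rho-O(p^2)\le(9-\delta)\,pq^9 .$$

Hence $\rho\ge5-9p+\delta p-O(p^2)$. In the same units, $r_K^{\rm dec}=2q+2q^2+q^3=5-9p+O(p^2)$. ∎

## VI. Numerical Results

Consider the library and demand of Section IV-A, with the uniform decentralized placement, $R=1$ and $h_k=1$ for all $k$. A rate $r$ then needs power $2^{2r}-1$. We compare three ways to deliver the files.

- Two rounds of the scheme of [3] have at least five leaders each, and need rate at least $q+\dots+q^5$.
- Delivering the whole library with an MDS code needs rate $3q$.
- The proposed scheme needs the optimal rate $q+q^2+q^3$.

The resulting powers are as follows.

| $p$ | Rounds | Whole library | Proposed |
|---|---|---|---|
| 0.10 | 164.6 | 41.2 | 28.4 |
| 0.25 | 22.9 | 21.6 | 10.1 |
| 0.50 | 2.83 | 7.00 | 2.36 |

## VII. Conclusions

For decentralized uncoded placement and integer $m$, the worst library of overlapping files with total size $m$ files needs exactly the peak power of $m$ independent files. The same construction gives the optimal decentralized uncoded rate for $L$ requests out of $A$ items when $L\mid A$. A polynomial code settles $A\le2L$ on the shared link for both decentralized and centralized uncoded placement.

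We have not determined the exact trade-off for non-integer $m>2$, where the usual lower bound can fail. For integer $m\ge3$ and finite $K$, we do not know whether the condition on the demand in part 2 of Theorem 3 can be removed. Coded placement is not covered, and the main code needs long files and a large field.
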